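\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{How Many Candidates Does Multi-Attribute\\ Proportional Representation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of $k$ candidates is to match target distributions on $p$ attributes with $q$ values each. Lang and Skowron showed that their multi-attribute Hamilton and d'Hondt rules behave like the classical apportionment methods under \emph{full supply}, which takes $kq^p$ candidates. We study how far this assumption can be weakened. For a target with integer quotas, let $P$ be the probability that $k$ uniformly random candidates match it exactly, and call $P^{-1/k}$ its rarity. We prove that $k\Lambda\cdot\mathrm{poly}(p,q)$ random candidates contain, with high probability, an exact match for every such target of rarity at most $\Lambda$. If $\Lambda$ lies between the median rarity and $q^p$, then no database with fewer than $k\Lambda/(11p)$ candidates has this property, however it is designed. Both bounds hold for all $p$, $q$ and $k$. When every attribute takes its target from a given set and $k$ is large, the required supply grows with $p$ at an exponential rate given by a Shannon capacity. We also determine, up to a factor polynomial in $p$ and $q$, how many types of candidates must be removed from a full supply before a given target becomes infeasible.
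\end{abstract}

\section{Introduction}

Suppose that a faculty keeps a list of people who are willing to sit on three-member examination boards. Every board has to be mixed in gender, in seniority and in affiliation. Whether the proportion on each attribute should be 1:2 or 2:1 is decided case by case, so there are eight possible requests. The following list meets all of them.

\begin{center}
\begin{tabular}{c|ccc}
Name & Gender & Age & Affiliation\\ \hline
Alice & $F$ & $J$ & $L$\\
Bruno & $M$ & $J$ & $L$\\ \hline
Clara & $F$ & $J$ & $E$\\
Dora & $F$ & $S$ & $E$\\ \hline
Emil & $M$ & $S$ & $L$\\
Felix & $M$ & $S$ & $E$
\end{tabular}
\end{center}

One takes a person from each pair. The first choice settles the majority on gender, the second on age, and the third on affiliation. If homogeneous boards could be requested as well, the list would need three people of each of the eight types, that is, 24 names instead of six. How long must the list be when there are many attributes and many seats?

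The question arises from the model of multi-attribute proportional representation of Lang and Skowron~\cite{LS}. They extend the Hamilton and d'Hondt methods to $p$ attributes. They prove that the extensions apportion every attribute correctly if the database has \emph{full supply}, meaning $k$ candidates for each of the $q^p$ combinations of values. Without this assumption, properties such as non-reversal fail. They also observe that full supply is unrealistic when $p$ is large. If every target may be requested, then full supply cannot be avoided, since a target may ask for $k$ identical members. Such targets are extreme, however, and they tell us nothing about the supply needed for the others.

We show that this supply is governed by one number. Consider a target with integer quotas, and let $P$ be the probability that $k$ uniformly random candidates match it exactly. Its \emph{rarity} is $P^{-1/k}$, a number between $1$ and $q^p$. Let $m^*(\Lambda)$ be the size of the smallest database that contains a perfect committee for every such target of rarity at most $\Lambda$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for all $p$, $q$, $k$, and all $\Lambda$ between the median rarity and $q^p$,
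\[
\frac{k\Lambda}{11\,p^{1/k}}\;\le\; m^*(\Lambda)\;\le\; O\big((pq)^{15}\big)\cdot k\Lambda .
\]
The upper bound is attained by a random database. Thus perfect committees appear, for all these targets at once, within a polynomial factor of the point where their expected number reaches one. The lower bound says that careful design, as in the example, saves at most a polynomial factor. Nothing is assumed about the relative sizes of $k$ and $p$.

This has direct consequences for the two rules. Take binary attributes, targets between 30\% and 70\%, and $k$ a large multiple of ten. On a random database of about $k\cdot1.086^p$ candidates, rather than $k\cdot 2^p$, both rules return the same proportions as under full supply. If the base is $1.085$, then no rule respects quota on all these targets, whatever the database. In general the exponential rate for large $k$ is the capacity of a channel formed by the admissible targets (Theorem~\ref{thm:capacity} and Corollary~\ref{cor:rules}).

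The main technical step is to construct a random perfect committee whose members are as unpredictable as possible, up to a polynomial factor per member. The uniform distribution is not good enough, and we repair it by cutting and splicing the attribute vectors of the members. The same device shows how many types may be missing from a full supply (Theorem~\ref{thm:missing}). One benefit of full supply does not carry over: under a standard assumption on lattice problems, perfect committees in random databases cannot be found in polynomial time (Proposition~\ref{prop:hard}).

Sections~\ref{sec:prelim} and~\ref{sec:rarity} set up the model and define rarity. Section~\ref{sec:main} contains the bounds on supply, and Section~\ref{sec:computing} deals with computation. Earlier work is discussed in Section~\ref{sec:related}, and the limits of our results in Section~\ref{sec:discussion}. Two auxiliary lemmas are proved in the appendix.

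\section{Preliminaries: Committees and Full Supply}\label{sec:prelim}

We follow~\cite{LS}, and write $[t]=\{1,\dots,t\}$. There are $p\ge1$ attributes, each with domain $[q]$, where $q\ge2$. An element of $[q]^p$ is a \emph{type}. A \emph{database} $C$ is a set of $m$ candidates. Candidate $c$ has type $(X_1(c),\dots,X_p(c))$, and several candidates may share a type. A \emph{committee} is a set $A$ of $k$ candidates. Its \emph{representation vector} lists the fractions $r_i^j(A)$ of its members $c$ with $X_i(c)=j$.

A \emph{target} $\pi=(\pi_1,\dots,\pi_p)$ consists of a probability distribution $(\pi_i^1,\dots,\pi_i^q)$ for each attribute. It is \emph{natural} if all the quotas $k\pi_i^j$ are integers. A committee is \emph{perfect} if $r_i^j(A)=\pi_i^j$ for all $i,j$. We say that $C$ \emph{serves} $\pi$ if it contains a perfect committee for $\pi$. A database has \emph{full supply} if it has at least $k$ candidates of every type.

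The \emph{multi-attribute Hamilton rule} minimises $\sum_{i,j}|r_i^j(A)-\pi_i^j|$. The \emph{multi-attribute d'Hondt rule} maximises $\sum_{i,j}\pi_i^j\,\mathrm H(k\,r_i^j(A))$, where $\mathrm H(t)=1+\frac12+\dots+\frac1t$. For one attribute and full supply, the optimal solutions are the Hamilton and the d'Hondt apportionments, respectively~\cite[Propositions~2 and~5]{LS}. A committee \emph{respects quota} if $\lfloor k\pi_i^j\rfloor\le k\,r_i^j(A)\le\lceil k\pi_i^j\rceil$ for all $i,j$, and \emph{respects lower quota} if the first inequality holds. Hamilton apportionments respect quota, and d'Hondt apportionments respect lower quota~\cite{BY}.

\section{The Rarity of a Target}\label{sec:rarity}

A \emph{table} for a natural target $\pi$ is a $k\times p$ array in which column $i$ contains the value $j$ exactly $k\pi_i^j$ times. In other words, its rows are the types of a perfect committee. For a vector $d$ of $q$ nonnegative integers, let $\Mult(d)=(\sum_jd_j)!/\prod_jd_j!$. The number of tables is $N(\pi)=\prod_i\Mult(k\pi_i)$.

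A \emph{population} is a product distribution $Q=Q_1\times\dots\times Q_p$ on types. It is \emph{$h$-bounded} if $Q_i(j)\ge1/h$ for all $i,j$, which forces $h\ge q$. The uniform population $U$ is $q$-bounded. The probability that $k$ independent draws from $Q$ form a table for $\pi$ is
\[
P_Q(\pi)=N(\pi)\prod_{i,j}Q_i(j)^{k\pi_i^j}.
\]

\begin{definition}
The \emph{rarity} of a natural target $\pi$ in an $h$-bounded population $Q$ is $\rho_Q(\pi)=P_Q(\pi)^{-1/k}$. We write $\rho(\pi)=\rho_U(\pi)=q^p/N(\pi)^{1/k}$.
\end{definition}

\begin{example}\label{ex:rarity}
A target that asks for $k$ identical members has $\rho(\pi)=q^p$. For binary attributes, even $k$ and the \emph{balanced} target $\pi_i^j=1/2$, we have $\rho(\pi)=\big(2^k/\binom{k}{k/2}\big)^{p/k}\le(k+1)^{p/k}$. \qed
\end{example}

By the union bound, $m$ independent draws from $Q$ serve $\pi$ with probability at most
\begin{equation}\label{eq:first}
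\binom mkP_Q(\pi)\le\Big(\frac{em}{k\,\rho_Q(\pi)}\Big)^k .
\end{equation}
So a random database needs $\Omega(k\rho_Q(\pi))$ candidates to have a constant chance of serving $\pi$.

Let $\Ent(\pi)=-\sum_{i,j}\pi_i^j\ln\pi_i^j$ and $\KL(\pi\|Q)=\sum_{i,j}\pi_i^j\ln(\pi_i^j/Q_i(j))$. We use the same notation for a single attribute. The usual estimate of the method of types~\cite[Section~11.1]{CT} reads
\begin{equation}\label{eq:types}
\KL(\pi\|Q)\;\le\;\ln\rho_Q(\pi)\;\le\;\KL(\pi\|Q)+\frac{p(q-1)\ln(k+1)}{k}.
\end{equation}
Indeed, $P_Q(\pi)=e^{-k\KL(\pi\|Q)}P_\pi(\pi)$, and $k\pi_i$ is the most likely of the at most $(k+1)^{q-1}$ count vectors of $k$ draws from $\pi_i$.

\section{Replacing Full Supply}\label{sec:main}

\subsection{Random Databases}\label{sec:random}

In this subsection we show that~\eqref{eq:first} locates the threshold up to a polynomial factor. We need a random table in which no set of rows is too predictable. In a uniformly random table, the logarithm of the probability of a row is a sum of $p$ independent terms, and can fluctuate by about $\sqrt p$. Used directly, such a table would therefore cost a factor exponential in $\sqrt p$. We first find additive weights that control all sets of rows at once, and then rearrange the table to even out the rows.

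\begin{lemma}\label{lem:weights}
Let $v=(v_1,\dots,v_q)$ be nonnegative integers with sum $k\ge1$. There are weights $w(1),\dots,w(q)\in[0,\ln k]$ such that $\ln\Mult(d)\le\sum_jw(j)d_j$ for every integer vector $d$ with $0\le d\le v$, with equality for $d=v$.
\end{lemma}

The proof is in the appendix. A \emph{path} is a function $\sigma\colon[p]\to[k]$; it picks one cell from each column of a $k\times p$ array. Let $s(\sigma)$ be its number of \emph{switches}, that is, of indices $i>1$ with $\sigma(i)\ne\sigma(i-1)$. Paths are \emph{disjoint} if no two of them share a cell. The next lemma balances the rows of an array while charging each new row for its switches.

\begin{lemma}\label{lem:splice}
Let $\gamma$ be a real $k\times p$ array whose entries sum to $kR$, and in which entries of the same column differ by at most $\Gamma$. For every $\lambda\ge0$ there are disjoint paths $\sigma_1,\dots,\sigma_k$ with $\sigma_r(1)=r$ such that, for all $r\in[k]$,
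\[
\sum_{i=1}^p\gamma_{\sigma_r(i),i}+\lambda s(\sigma_r)\le R+\Gamma+3\lambda .
\]
\end{lemma}

\begin{proof}
Let $\cost_i(\sigma)$ be $\gamma_{\sigma(i),i}$, plus $\lambda$ if $\sigma$ switches at $i$. Let $\cost(\sigma)=\sum_i\cost_i(\sigma)$. We maintain $k$ disjoint paths, each either active or retired. The active paths will have average cost at most $R$, and every retired path will have cost at most $R+\Gamma+3\lambda$. We start with the $k$ constant paths, all active.

Suppose that an active path $\alpha$ has cost greater than $R+\lambda$. Then another active path $\beta$ has cost at most $R$. For $0\le t\le p$ put
\[
f(t)=\sum_{i\le t}\cost_i(\alpha)+\sum_{i>t}\cost_i(\beta).
\]
We have $f(0)\le R$ and $f(p)>R+\lambda$, and consecutive values of $f$ differ by at most $\Gamma+\lambda$. Hence some $t$ satisfies $R+\lambda<f(t)\le R+\Gamma+2\lambda$.

Exchange the tails of $\alpha$ and $\beta$ after column $t$. Let $\sigma$ be the new path that begins like $\alpha$, and let $\sigma'$ be the other one. The paths remain disjoint, and switches are created only at column $t+1$. Therefore
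\begin{align*}
\cost(\sigma)&\le f(t)+\lambda\le R+\Gamma+3\lambda,\\
\cost(\sigma')&\le\cost(\alpha)+\cost(\beta)-f(t)+\lambda\le\cost(\alpha)+\cost(\beta)-R .
\end{align*}
Retire $\sigma$ and keep $\sigma'$ active. The number of active paths drops by one and their total cost drops by at least $R$, so their average cost is still at most $R$.

After at most $k-1$ steps, every active path has cost at most $R+\lambda$. It remains to number the paths by their first cells.
\end{proof}

\begin{proposition}\label{prop:spread}
Let $\pi$ be natural, let $Q$ be $h$-bounded, and put $S=e\,h\,p^3k^4\rho_Q(\pi)$. There is a random table for $\pi$, with rows $Z_1,\dots,Z_k$, such that for every $J\subseteq[k]$ and all types $(x_r)_{r\in J}$,
\[
\Pr[Z_r=x_r\text{ for all }r\in J]\le\prod_{r\in J}S\,Q(x_r).
\]
\end{proposition}

\begin{proof}
Let $w_i$ be the weights given by Lemma~\ref{lem:weights} for $v=k\pi_i$. For a type $x$, let $w(x)=\sum_iw_i(x(i))$. Let $Y$ be a uniformly random table for $\pi$; its columns are independent. Prescribe the values of some distinct cells of column $i$, and let $d$ count the prescribed values. The probability that $Y$ has these values is zero unless $d\le k\pi_i$, and then it is
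\[
\frac{\Mult(k\pi_i-d)}{\Mult(k\pi_i)}\le\exp\Big(-\sum_jw_i(j)d_j\Big).
\]
Write $Y[\sigma]$ for the type read from $Y$ along the path $\sigma$. It follows that for any \emph{fixed} disjoint paths $(\sigma_r)_{r\in J}$,
\begin{equation}\label{eq:fixed}
\Pr\big[Y[\sigma_r]=x_r\text{ for all }r\in J\big]\le\prod_{r\in J}e^{-w(x_r)} .
\end{equation}

Now let $\gamma_{r,i}=-\ln Q_i(Y_{r,i})-w_i(Y_{r,i})$. Entries of the same column differ by at most $\Gamma=\ln(hk)$. By the equality case of Lemma~\ref{lem:weights}, the entries sum to
\[
-\sum_{i,j}k\pi_i^j\ln Q_i(j)-\ln N(\pi)=k\ln\rho_Q(\pi).
\]
For each outcome of $Y$, choose paths $\sigma_1,\dots,\sigma_k$ by Lemma~\ref{lem:splice} with $\lambda=\ln(pk)$, and set $Z_r=Y[\sigma_r]$. This only permutes the entries within each column, so $Z$ is a table for $\pi$. If $Z_r=x_r$, then the bound of Lemma~\ref{lem:splice} says that
\begin{equation}\label{eq:admissible}
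e^{-w(x_r)}\le h\,p^3k^4\rho_Q(\pi)\,Q(x_r)\,(pk)^{-s(\sigma_r)} .
\end{equation}

Condition~\eqref{eq:admissible} involves only $x_r$ and $\sigma_r$. We may thus bound the probability in the statement by summing~\eqref{eq:fixed} over all families of disjoint paths $(\sigma_r)_{r\in J}$ that satisfy~\eqref{eq:admissible} and $\sigma_r(1)=r$. The sum is at most
\[
\prod_{r\in J}\Big(h\,p^3k^4\rho_Q(\pi)\,Q(x_r)\sum_{\sigma:\,\sigma(1)=r}(pk)^{-s(\sigma)}\Big).
\]
The inner sum equals $\big(1+\frac{k-1}{pk}\big)^{p-1}$, which is at most $e$.
\end{proof}

We pass from tables to databases by a weighted second-moment argument, as in~\cite{LYV}.

\begin{lemma}\label{lem:second}
Let $\pi$ be natural and let $Q$ be $h$-bounded. A database of at least $4hp^3k^6\rho_Q(\pi)$ independent draws from $Q$ serves $\pi$ with probability at least $1/e$.
\end{lemma}

\begin{proof}
Take $S$ and $Z$ from Proposition~\ref{prop:spread}. The database contains $k$ disjoint lists of $\ell=\lceil kS\rceil$ candidates each. Put
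\[
\varphi(x_1,\dots,x_k)=\frac{\Pr[Z=(x_1,\dots,x_k)]}{\prod_rQ(x_r)} .
\]
Let $W$ be the average of $\varphi$ over the $\ell^k$ ways of selecting one candidate from each list. Then $\E W=1$, and $W>0$ implies that $\pi$ is served.

Consider two selections that agree exactly on the lists in $J$. Condition on the types of their common candidates. We find that the product of their values of $\varphi$ has expectation
\[
\sum_{(x_r)_{r\in J}}\frac{\Pr[Z_r=x_r\text{ for all }r\in J]^2}{\prod_{r\in J}Q(x_r)}\le S^{|J|}.
\]
Such pairs make up at most a fraction $\ell^{-|J|}$ of all pairs. Hence $\E W^2\le(1+S/\ell)^k\le e$, and $\Pr[W>0]\ge(\E W)^2/\E W^2\ge1/e$.
\end{proof}

To make the dependence on $k$ linear, we cut a large committee into smaller ones. The following lemma is also proved in the appendix.

\begin{lemma}\label{lem:split}
Let $Q$ be $h$-bounded for an integer $h$, and put $n=ph$ and $K=\min(k,2n^2)$. There are positive integers $k_1,\dots,k_g\le K$, with sum $k$ and with $gK\le2k$, for which the following holds. Every natural target $\pi$ can be written as $k\pi=\sum_tk_t\pi^{(t)}$, where $\pi^{(t)}$ is natural for committee size $k_t$ and, for that size,
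\[
\rho_Q(\pi^{(t)})\le e^2\rho_Q(\pi)\qquad\text{and}\qquad\Ent(\pi^{(t)})\ge\Ent(\pi)-1 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ with the following property. Let $Q$ be an $h$-bounded population, where $h$ is an integer, let $n=ph$, and let $\Lambda\ge1$. With probability at least $1-e^{-n^2}$, a database of at least $c_0n^{15}k\Lambda$ independent draws from $Q$ serves every natural target $\pi$ with $\rho_Q(\pi)\le\Lambda$.
\end{theorem}

\begin{proof}
Take $K$ and $g$ from Lemma~\ref{lem:split}. A \emph{piece} is a committee size at most $K$ together with a natural target of rarity at most $e^2\Lambda$ for that size. A piece is determined by its $pq\le n$ quotas, so there are at most $(2n^2+1)^n\le e^{2n^2}$ pieces.

Form $G=100(g+n^2)$ disjoint blocks of $\lceil4e^2n^3K^6\Lambda\rceil$ candidates each. Since $GK=O(n^2k)$ and $K^5=O(n^{10})$, this uses $O(n^{15}k\Lambda)$ candidates. By Lemma~\ref{lem:second}, the blocks serve a given piece independently, each with probability at least $1/e$. By the Chernoff bound, the probability that fewer than $G/(2e)$ blocks serve it is at most $e^{-G/(8e)}\le e^{-3n^2}$. As $G/(2e)\ge g$, with probability at least $1-e^{-n^2}$ every piece is served by at least $g$ blocks.

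Suppose that this happens, and let $\rho_Q(\pi)\le\Lambda$. Lemma~\ref{lem:split} cuts $\pi$ into $g$ pieces. We can assign to them, one after another, distinct blocks that serve them. The union of the $g$ resulting committees is perfect for $\pi$.
\end{proof}

\subsection{A Lower Bound for All Databases}\label{sec:lower}

Bound~\eqref{eq:first} says nothing about designed databases, and any single natural target is served by $k$ well-chosen candidates. We now show that the advantage of design all but disappears when many targets have to be served. For a population $y$, not necessarily $h$-bounded, let $y(c)$ be the probability of the type of candidate $c$. Define
\[
m_y(C)=\sum_{c\in C}q^p\,y(c).
\]

\begin{lemma}\label{lem:kraft}
For every database $C$ and every population $y$,
\[
\sum_{\pi\text{ served by }C}P_y(\pi)\,\rho(\pi)^k\le\Big(\frac{e\,m_y(C)}{k}\Big)^k .
\]
\end{lemma}

\begin{proof}
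If $A$ is perfect for $\pi$, then $\prod_{c\in A}q^py(c)=P_y(\pi)/P_U(\pi)=P_y(\pi)\rho(\pi)^k$. A committee is perfect for only one target. The left-hand side is therefore at most the sum of these products over all committees, which is at most $m_y(C)^k/k!$. Finally, $k!\ge(k/e)^k$.
\end{proof}

A \emph{relabelling} permutes the values of each attribute, with a separate permutation for every attribute. It does not change $\rho$. If $y'$ is obtained from $y$ by a uniformly random relabelling, then $\E\,y'(c)=q^{-p}$ for every $c$, and so
\begin{equation}\label{eq:relabel}
\E\,m_{y'}(C)=m .
\end{equation}

The \emph{median rarity} $\Lambda_0$ is the least $\Lambda$ such that $\sum_{\pi:\rho(\pi)\le\Lambda}P_U(\pi)\ge1/2$. There are at most $(k+1)^{p(q-1)}$ natural targets, so $\Lambda_0\le\big(2(k+1)^{p(q-1)}\big)^{1/k}$. For instance, $\Lambda_0$ is bounded by a constant once $k\ge pq\ln(pq)$.

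\begin{theorem}\label{thm:lower}
Let $\Lambda_0\le\Lambda\le q^p$. Every database that serves all natural targets with $\rho(\pi)\le\Lambda$ has at least $k\Lambda/(11p^{1/k})$ candidates.
\end{theorem}

\begin{proof}
Call a natural target \emph{critical} if $\Lambda^k/k\le\rho(\pi)^k\le\Lambda^k$. We first find a population that produces critical targets reasonably often.

Fill a $k\times p$ array with independent uniform values. Give each cell an independent uniform time in $[0,1]$, and overwrite the cell with the value $1$ at that time. At time $\tau$, the rows are independent draws from a population $y_\tau$. The process passes through a sequence of $pk+1$ arrays, each of which is a table for some target. Overwriting a cell changes one multinomial coefficient, and hence $\rho^k$, by a factor between $1/k$ and $k$.

With probability at least $1/2$, the first target in the sequence has rarity at most $\Lambda$. The final target has rarity $q^p\ge\Lambda$. In this event, the last target of rarity at most $\Lambda$ is critical. The sequence depends on the times only through their order. It is therefore independent of the lengths of the $pk+1$ time intervals, each of which has mean $1/(pk+1)$. Consequently,
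\[
\int_0^1\sum_{\pi\text{ critical}}P_{y_\tau}(\pi)\,d\tau\ge\frac1{2(pk+1)}\ge\frac1{4pk}.
\]
So for some population $y$ the critical targets have total probability at least $1/(4pk)$. This remains true after any relabelling of $y$, and by~\eqref{eq:relabel} we may assume that $m_y(C)\le m$.

All critical targets are served, so Lemma~\ref{lem:kraft} gives $(em/k)^k\ge\Lambda^k/(4pk^2)$. The claim follows because $(4k^2)^{1/k}\le4$ and $4e<11$.
\end{proof}

Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper} with $Q=U$ give the bounds on $m^*(\Lambda)$ stated in the introduction. Some lower limit on $\Lambda$ is needed: for $q=2$ and even $k$, the least rarity belongs to the balanced target alone.

The lower bound is not caused by a few awkward targets. It also holds for typical targets that come from votes.

\begin{proposition}\label{prop:typical}
Fix a database $C$ of $m$ candidates and a population $y$. Relabel $y$ uniformly at random, draw $k$ voters from the result, and let $\pi$ list the frequencies of their attribute values. For every $a\ge1$, the probability that $C$ serves $\pi$ and $\rho(\pi)\ge aem/k$ is at most $2/\sqrt a$.
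\end{proposition}

\begin{proof}
By~\eqref{eq:relabel} and Markov's inequality, the relabelled population $y'$ has $m_{y'}(C)\le m\sqrt a$ except with probability $1/\sqrt a$. For each such $y'$, Lemma~\ref{lem:kraft} bounds the probability of the event by $(\sqrt a/a)^k\le1/\sqrt a$.
\end{proof}

\subsection{Restricted Targets and the Hamilton and d'Hondt Rules}\label{sec:capacity}

Often each attribute is restricted separately, as in the introductory example. Let $\Pi$ be a nonempty set of natural distributions on $[q]$. View it as a channel which, on input $u\in\Pi$, outputs a value drawn from $u$. Its Shannon capacity $\capa(\Pi)$ is the largest mutual information between input and output, in nats. By the redundancy--capacity theorem~\cite[Section~13.1]{CT},
\[
\capa(\Pi)=\min_{z}\max_{u\in\Pi}\KL(u\|z),
\]
where $z$ ranges over the distributions on $[q]$.

\begin{theorem}\label{thm:capacity}
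The least size $m$ of a database that serves all targets in $\Pi^p$ satisfies
\[
k\,e^{p\,\capa(\Pi)}\;\le\;m\;\le\;(pq)^{O(1)}\,(k+1)^{p(q-1)/k}\cdot k\,e^{p\,\capa(\Pi)} .
\]
In particular, the bounds differ by a factor $(pq)^{O(1)}$ when $k\ge pq$.
\end{theorem}

\begin{proof}
Draw $\pi_1,\dots,\pi_p$ independently from an input distribution that attains the capacity. Fix a perfect committee for every target, and let $c$ be a uniformly random member of the committee for $\pi$. The entropy of $c$ is at most $\ln m$, and its conditional entropy given $\pi$ is $\ln k$. Given $\pi_i$, the value $X_i(c)$ has distribution $\pi_i$. Since the $\pi_i$ are independent, the mutual information $I$ satisfies
\[
\ln\frac mk\ge I(\pi;c)\ge\sum_iI(\pi_i;c)\ge\sum_iI\big(\pi_i;X_i(c)\big)=p\,\capa(\Pi).
\]

For the upper bound, take an optimal $z$ and put $Q_i(j)=(p\,z(j)+1/q)/(p+1)$. This population is $(p+1)q$-bounded. For $\pi\in\Pi^p$ we have $\KL(\pi\|Q)\le p\,\capa(\Pi)+p\ln(1+1/p)\le p\,\capa(\Pi)+1$. Now apply~\eqref{eq:types} and Theorem~\ref{thm:upper}.
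\end{proof}

For $0\le\alpha\le1/q$, call a target \emph{$\alpha$-moderate} if $\pi_i^j\ge\alpha$ for all $i,j$. It need not be natural. Let
\[
\kappa=\ln q-\Ent\big(1-(q-1)\alpha,\alpha,\dots,\alpha\big).
\]

\begin{corollary}\label{cor:rules}
Let $0\le\alpha\le1/q$, and assume that $\alpha k$ is an integer.
\begin{enumerate}
\item Draw at least $c_0(pq)^{15}(k+1)^{p(q-1)/k}\,k\,e^{\kappa p}$ candidates uniformly at random. With probability at least $1-e^{-(pq)^2}$, for every $\alpha$-moderate target, the multi-attribute Hamilton and d'Hondt rules have the same optimal representation vectors as under full supply.
\item For every database with fewer than $k\,e^{\kappa p}$ candidates, there is an $\alpha$-moderate target for which no committee respects lower quota.
\end{enumerate}
\end{corollary}

\begin{proof}
The $\alpha$-moderate distributions on $[q]$ form a simplex whose vertices are the permutations of $(1-(q-1)\alpha,\alpha,\dots,\alpha)$. Entropy is concave, so every $\alpha$-moderate target has $\KL(\pi\|U)\le\kappa p$. By~\eqref{eq:types} and Theorem~\ref{thm:upper}, with the stated probability the database serves all natural $\alpha$-moderate targets.

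Now take any $\alpha$-moderate target, and choose a Hamilton apportionment for each attribute separately. These apportionments respect lower quota, and $\alpha k$ is an integer. They therefore form a natural $\alpha$-moderate target, which is served. The objective of the rule is a sum of one term per attribute. Hence its optimal representation vectors are exactly these tuples of apportionments, as they are under full supply. The same argument applies to the d'Hondt rule.

For the second part, let $\Pi$ be the set of vertices of the simplex. They are natural, and the uniform input distribution shows that $\capa(\Pi)\ge\kappa$. By Theorem~\ref{thm:capacity}, some target in $\Pi^p$ is not served. For a natural target, only perfect committees respect lower quota.
\end{proof}

In the first case, the conclusions on non-reversal, respect of quota and value monotonicity that are drawn from full supply in~\cite[Propositions~4 and~7]{LS} thus hold among $\alpha$-moderate targets.

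\begin{example}
For binary attributes, the base $e^\kappa$ takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
range of targets & 0--100\% & 10--90\% & 20--80\% & 30--70\% & 40--60\%\\ \hline
$e^\kappa$ & 2 & 1.445 & 1.213 & 1.086 & 1.020
\end{tabular}
\end{center}
In the first column, the lower bound $ke^{\kappa p}$ is exactly the size of a full supply. \qed
\end{example}

\subsection{Missing Types}\label{sec:missing}

So far the database was chosen by us or by chance. Suppose instead that an adversary starts from a full supply and removes all candidates of some types.

\begin{theorem}\label{thm:missing}
Let $\pi$ be natural, and let $f(\pi)$ be the least number of types whose removal from a database with full supply leaves $\pi$ unserved. Then
\[
\frac{e^{\Ent(\pi)}}{240\,(pq)^{13}}\;\le\;f(\pi)\;\le\;e^{\Ent(\pi)} .
\]
\end{theorem}

\begin{proof}
Removing a set $F$ of types leaves $\pi$ unserved if and only if every table for $\pi$ has a row in $F$. For a type $x$, put $\pi(x)=\prod_i\pi_i^{x(i)}$. In every table, the average of $\ln\pi(x)$ over the rows is $-\Ent(\pi)$. So the set $F=\{x:\pi(x)\ge e^{-\Ent(\pi)}\}$ meets every table, and it has at most $e^{\Ent(\pi)}$ elements.

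For the lower bound, let $Y$ be a uniformly random table. For a fixed path $\sigma$ we have $\Pr[Y[\sigma]=x]=\pi(x)$. Apply Lemma~\ref{lem:splice} to $\gamma_{r,i}=\ln\pi_i^{Y_{r,i}}$, with $R=-\Ent(\pi)$, $\Gamma=\ln k$ and $\lambda=\ln(pk)$. Let $Z_r=Y[\sigma_r]$. If $Z_r=x$, then
\[
\pi(x)\le p^3k^4e^{-\Ent(\pi)}(pk)^{-s(\sigma_r)} .
\]
Summing over paths as in Proposition~\ref{prop:spread}, we get $\Pr[Z_r=x]\le e\,p^3k^4e^{-\Ent(\pi)}$. By the union bound, some table avoids $F$ whenever $|F|<e^{\Ent(\pi)}/(e\,p^3k^5)$.

Apply this to each of the targets $\pi^{(t)}$ given by Lemma~\ref{lem:split} for $Q=U$ and $n=pq$. All of them have tables that avoid $F$, provided that $|F|<e^{\Ent(\pi)}/(e^2p^3(2n^2)^5)$. Stacking these tables gives a table for $\pi$. Since $32e^2<240$, the bound follows.
\end{proof}

Thus all natural $\alpha$-moderate targets survive the removal of any $q^pe^{-\kappa p}/(pq)^{O(1)}$ types. When $\alpha k$ is an integer, this is the best possible up to the polynomial factor.

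\section{Computing Perfect Committees in Random Databases}\label{sec:computing}

Under full supply, optimal committees are easy to construct. Lang and Skowron also ran integer programs on uniformly random binary databases with the balanced target, and found the larger instances out of reach~\cite[Section~5.1]{LS}. We note that this distribution is likely to stay hard even when the database is large enough to contain perfect committees.

The problem $\mathrm{SIVP}_\theta$ asks, for a lattice of dimension $d$, for $d$ linearly independent lattice vectors, the longest of which is within a factor $\theta$ of the optimum. We use Ajtai's worst-case to average-case reduction~\cite{Ajtai} in the following form~\cite{GPV}. Let $m$ and $\beta$ be polynomially bounded in $d$, and let $M\ge\beta\cdot\omega(\sqrt{d\log d})$ be prime. Suppose that a polynomial-time algorithm, given a uniformly random $B\in\mathbb Z_M^{d\times m}$, finds with probability $1/\mathrm{poly}(d)$ a nonzero integer vector $z$ with $Bz\equiv0\pmod M$ and $\|z\|_2\le\beta$. Then $\mathrm{SIVP}_\theta$ has a randomised polynomial-time algorithm for some $\theta=\beta\cdot\tilde O(\sqrt d)$.

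\begin{proposition}\label{prop:hard}
Let $q=2$, let $k=p$ be even, and draw $m=p^{18}$ candidates uniformly at random. With probability tending to one, the balanced target is served. If a randomised polynomial-time algorithm finds a perfect committee with probability $1/\mathrm{poly}(p)$ for all large even $p$, then $\mathrm{SIVP}_\theta$ has a randomised polynomial-time algorithm for some $\theta=\tilde O(d^{3/2})$.
\end{proposition}

\begin{proof}
By Example~\ref{ex:rarity} the rarity is at most $p+1$, so the first claim follows from Theorem~\ref{thm:upper}.

For the second claim, let $b=2d$ and $p=k=bd$, and let $M$ be a prime between $d^3$ and $2d^3$. The map $\varepsilon\mapsto\sum_{t=0}^{b-1}2^t\varepsilon_t$ is a bijection from $\{-1,1\}^b$ onto $2^b$ consecutive odd integers. Hence each residue modulo $M$ has $\lfloor2^b/M\rfloor$ or $\lceil2^b/M\rceil$ preimages, and a random preimage is easy to sample. Replace every entry of $B$ by an independent random preimage. Each column becomes a candidate with $p$ attributes in $\{-1,1\}$. The resulting database is within total variation distance $dmM/2^b$ of uniform, which is negligible.

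In a perfect committee every attribute sums to zero. Its indicator vector $z$ therefore satisfies $Bz\equiv0\pmod M$ and $\|z\|_2=\sqrt k=\sqrt2\,d$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Diverse Committees and Sortition}

The model, the two rules and the full supply property are due to Lang and Skowron~\cite{LS}. Work on diversity constraints, such as that of Bredereck et al.~\cite{Bredereck} and of Celis et al.~\cite{Celis}, takes the database as given. Random candidates appear in the online model of Do et al.~\cite{Do}, and in the analysis of sortition pools by Flanigan et al.~\cite{Flanigan}. The guarantees in these two papers allow deviations from the targets. We are not aware of earlier bounds on the size of a database that must serve a whole family of targets exactly, other than full supply.

\subsection{Covering Lemmas in Information Theory}

The closest antecedents of Theorem~\ref{thm:upper} are the mutual covering lemma of El Gamal and van der Meulen~\cite{EGvdM} and its multivariate version~\cite[Lemma~8.2]{EGK}. For fixed $k$ and $q$ and the uniform population, they can be used to obtain the exponential rate in $p$. Liu, Yassaee and Verd\'u~\cite{LYV} prove non-asymptotic versions, and the weighted count in Lemma~\ref{lem:second} follows theirs. Their multivariate bound requires control of an information density for every set of rows. Proposition~\ref{prop:spread} provides such control with a polynomial loss, even when $k$ grows with $p$.

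The lower bound in Theorem~\ref{thm:capacity} is the standard converse argument of rate--distortion theory. The population $y$ in Section~\ref{sec:lower} plays a role similar to that of the auxiliary variable in Ozarow's converse for multiple descriptions~\cite{Ozarow}.

\subsection{Thresholds and Sums of Random Vectors}

Proposition~\ref{prop:spread} constructs a \emph{spread} measure in the sense of Talagrand~\cite{Talagrand}. Frankston, Kahn, Narayanan and Park~\cite{FKNP} showed that such measures determine thresholds up to a logarithmic factor, but the measure has to be found anew for each problem. Dyer, F\"uredi and McDiarmid~\cite{DFM} showed that relative entropy governs which points lie in the convex hull of random vertices of the cube. This is the fractional version of our question, with no committee size.

Exact sums have been studied for random additive bases of fixed order in the integers~\cite{Godbole}, and in work on the discrepancy of random matrices~\cite{HR,ANW}. The latter corresponds roughly to the balanced target with half of the candidates selected. In that regime its polynomial bounds are much better than ours.

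For $q=2$ and $\pi_i=(1/k,1-1/k)$, a table is a partition of $[p]$ into $k$ sets. In this case Theorem~\ref{thm:missing} is a coarse relative of Kleitman's theorem on families without $k$ pairwise disjoint sets~\cite{Kleitman}. Finally, Vafa and Vaikuntanathan~\cite{VV} derived the hardness of other random balancing problems from lattice problems; Proposition~\ref{prop:hard} is a simple result of the same kind.

\section{Discussion of the Assumptions and of the Bounds}\label{sec:discussion}

\subsection{Correlated Attributes}

Theorem~\ref{thm:upper} assumes that the attributes of a random candidate are independent. Independence of every $p-1$ of them is not enough. Take binary attributes, and draw uniformly among the types in which the value $1$ occurs an even number of times. No database drawn in this way serves a target for which $\sum_ik\pi_i^1$ is odd. The lower bounds of Sections~\ref{sec:lower} and~\ref{sec:capacity}, in contrast, make no assumption on the database.

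\subsection{Small Committees with Moderate Targets}

When $k$ is much smaller than $p$, the two bounds of Corollary~\ref{cor:rules} differ by a factor exponential in $p\ln(k+1)/k$. Part of this factor is necessary. Let $q=2$, let $0<\alpha<1/2$ with $\alpha k$ an integer, and suppose that all natural $\alpha$-moderate targets are served. Apply Lemma~\ref{lem:kraft} to a relabelling of the population $y_i=(\alpha,1-\alpha)$ for which $m_y(C)\le m$. Keeping the first two terms of the sum below, we get
\[
\Big(\frac{em}{k}\Big)^k\ge\Big(\sum_{t=\alpha k}^{k-\alpha k}2^k\alpha^t(1-\alpha)^{k-t}\Big)^p\ge\Big(\frac{e^{\kappa k}}{1-\alpha}\Big)^p .
\]
Hence $m\ge(k/e)\,e^{\kappa p}(1-\alpha)^{-p/k}$. For fixed $\alpha$, the exponential rate for this family thus exceeds $\kappa$ by an amount between $\Omega(1/k)$ and $O(\ln k/k)$. We do not know the exact order. There is no such gap for the family of all targets of bounded rarity.

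\subsection{The Polynomial Factor}

We have not optimised the exponent $15$ in Theorem~\ref{thm:upper}. As it stands, the bound improves on full supply only when the number of attributes is large, and it should not be read as a recommended pool size.

\section{Conclusion}

The supply that multi-attribute proportional representation needs depends on the rarity of the targets rather than on the number of types. From the median rarity upwards, serving all natural targets of rarity at most $\Lambda$ takes $k\Lambda$ candidates, up to a factor polynomial in $p$ and $q$, and a random database is optimal up to such a factor. Full supply is the extreme case $\Lambda=q^p$. It remains open to find the right polynomial factor, and to decide how much larger a random database must be before its perfect committees can be found efficiently.

\appendix
\section{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
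We first find nonnegative weights for $q=2$ and $v=(a,b)$. If $a=0$ or $b=0$, zero weights will do, so let $a,b\ge1$. For real $x,y\ge0$ define
\[
F(x,y)=\int_0^\infty\frac{(1-e^{-xu})(1-e^{-yu})}{u\,(e^u-1)}\,du .
\]
We have $F(x,0)=0$. For $y\ge1$, Frullani's integral gives
\[
F(x,y)-F(x,y-1)=\int_0^\infty\frac{e^{-yu}-e^{-(x+y)u}}{u}\,du=\ln\frac{x+y}{y}.
\]
Hence $F(x,y)=\ln\binom{x+y}{y}$ at integer points. From the integral we see that $F$ is smooth for $x,y>0$, and that it is nondecreasing and concave in each variable separately. Moreover, a change of variable gives
\[
\frac{F(tx,ty)}{t}=\int_0^\infty\frac{(1-e^{-xu})(1-e^{-yu})}{u\cdot t\,(e^{u/t}-1)}\,du .
\]
This is nondecreasing in $t>0$, because $t(e^{u/t}-1)$ is decreasing in $t$.

Let $F_1,F_2\ge0$ be the partial derivatives of $F$ at $(a,b)$. Differentiating $F(ta,tb)/t$ at $t=1$ shows that $aF_1+bF_2\ge F(a,b)$. We can thus choose $w(1)\in[0,F_1]$ and $w(2)\in[0,F_2]$ with $a\,w(1)+b\,w(2)=F(a,b)$. For $0\le y\le b$, concavity gives
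\[
F(a,y)\le F(a,b)-(b-y)F_2\le a\,w(1)+y\,w(2).
\]
In the same way, $F(x,b)\le x\,w(1)+b\,w(2)$ for $0\le x\le a$. For every nonzero $(x,y)\in[0,a]\times[0,b]$ there is $t\ge1$ such that $(tx,ty)$ lies on one of these two sides of the rectangle. Therefore $F(x,y)\le F(tx,ty)/t\le x\,w(1)+y\,w(2)$.

For general $q$, write
\[
\Mult(d)=\prod_{j=2}^q\binom{d_1+\dots+d_j}{d_j}.
\]
Apply the binary case to factor $j$, with $(a,b)=(v_1+\dots+v_{j-1},\,v_j)$, and add the resulting inequalities. This gives nonnegative weights with $\ln\Mult(d)\le\sum_jw(j)d_j$ for $0\le d\le v$, and with equality at $d=v$.

It remains to bound the weights. If $v_j=0$, then $w(j)$ plays no role and we reset it to zero. Otherwise, let $d$ be obtained from $v$ by decreasing $v_j$ by one. Then $\Mult(d)=\Mult(v)\,v_j/k$, and the inequality for $d$ yields $w(j)\le\ln(k/v_j)\le\ln k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
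If $k\le2n^2$, take $g=1$. Otherwise let $g=\lfloor k/n^2\rfloor$, and write $k=k_1+\dots+k_g$ with $n^2\le k_t\le2n^2$. In both cases $gK\le2k$.

In the second case, fix an attribute $i$. The matrix $(k_t\pi_i^j)_{t,j}$ has integer row sums $k_t$ and integer column sums $k\pi_i^j$. By the integrality of network flows, its entries can be rounded up or down without changing any of these sums. Let the rounded row $t$ be $k_t\pi_i^{(t)}$. Then $\pi^{(t)}$ is natural for size $k_t$, we have $k\pi=\sum_tk_t\pi^{(t)}$, and each entry of $\pi^{(t)}$ is within $1/k_t\le1/4$ of the corresponding entry of $\pi$.

The function $\eta(x)=-x\ln x$ is concave on $[0,1]$ and vanishes at both ends. So for $\delta=|x-y|\le1/4$ we have $|\eta(x)-\eta(y)|\le\max(\eta(\delta),\eta(1-\delta))=\eta(\delta)$. Since $\eta$ is increasing on $[0,1/4]$ and $pq\le n$,
\[
|\Ent(\pi^{(t)})-\Ent(\pi)|\le\frac{n\ln k_t}{k_t}\le\frac{2\ln n}{n}<1 .
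\]
As $0\le-\ln Q_i(j)\le\ln n$, we also get $\KL(\pi^{(t)}\|Q)\le\KL(\pi\|Q)+n(\ln k_t+\ln n)/k_t$. Using both sides of~\eqref{eq:types}, we conclude that
\[
\ln\rho_Q(\pi^{(t)})-\ln\rho_Q(\pi)\le\frac{n\big(2\ln(k_t+1)+\ln n\big)}{k_t}\le\frac{2\ln(n^2+1)+\ln n}{n}\le2
\]
for every integer $n\ge2$.
\end{proof}

\end{document}
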